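\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\bm{I}}
\newcommand{\e}{\bm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rop}[2]{\mathcal{R}^{(#1,#2)}}
\newcommand{\Lop}[2]{\mathcal{L}^{(#1,#2)}}
\newcommand{\Tt}{\widetilde{\bm T}}
\newcommand{\Dm}{\bm\Delta_\mu}
\newcommand{\bS}{\bm S}
\newcommand{\bU}{\bm U}
\newcommand{\bK}{\bm K}
\newcommand{\bV}{\bm V}
\newcommand{\bY}{\bm Y}
\newcommand{\cD}{\mathcal D}

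\begin{document}

\title{A Short Proof of the Product Form for Stable Colored Markov-Modulated Brownian Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Colored Markov-modulated Brownian motion describes a stack of workloads in which the top layer diffuses and the others are frozen. Battagliola, Medina-Vald\'es and Peralta obtained its stationary law in product form, for both a hold-and-jump and a regulated base. Their hypotheses are positive volatilities, irreducible censored phase processes, negative censored drifts, and launch heights of finite mean. We give an elementary proof under these hypotheses. Writing the generator of one layer as a product of two first-order operators, we obtain the Green kernel, its integrability and the density of the regulated base from a single test function. Counting launches in one regeneration cycle then gives the product form, together with uniqueness and convergence in total variation. No fluctuation theory of Markov-modulated processes is assumed.
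\end{abstract}

\section{Introduction}
\label{sec:intro}

In a preemptive workload stack, only the most recent piece of unfinished work is processed. Older pieces wait beneath it with their sizes frozen, and each takes its turn again when everything above it is gone. The last-come, first-served preemptive-resume queue is the standard example.

\citet{VanHoudt2026} studied Markov-modulated fluid queues whose layers carry increasing colors, and found their stationary density by a recursion from the top color down. \citet{BMP2026} replaced the linear motion of the top layer by a Markov-modulated Brownian motion (MMBM) and started each new layer at a random positive height. In their hold-and-jump model an empty stack waits for the next launch, and in their regulated-base model the lowest color is reflected at zero. Their main result, Theorems~4.8 and~4.9, assumes positive volatilities, a recursive irreducibility and drift condition, and finite mean launch heights. It expresses the stationary density of either model as a matrix product with one factor for each occupied color.

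Their proof draws on several parts of fluctuation theory. It takes three solutions of quadratic matrix equations from Wiener--Hopf theory, and it uses the known stationary law of a regulated MMBM \citep{Rogers1994,Asmussen1995}. The Green kernel of a layer is derived from the scale matrix of \citet{Breuer2012} and the potential-density theorem of \citet{Ivanovs2014}, and its integral is controlled by a spectral projection. Invariance is then inferred from a balance relation between faces of the state space.

We prove both theorems without these tools, using two observations. First, the generator of the first-passage phases splits the generator of the MMBM into two first-order factors. The equation for expected occupation can then be solved by two integrations. Its solution gives the Green kernel, the regulated-base density and all the integrability we need. Second, we work throughout with the expected occupation measure of one regeneration cycle. For this measure the product form is a count of launches, and invariance needs no separate verification. The argument treats the two models together, and it also shows that the stationary law is unique and is the total variation limit from every initial state. Apart from It\^o's formula and basic facts on Markov processes, it quotes only the limit theorem for regenerative processes.

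Several ingredients come from earlier work. The censoring of higher colors is due to \citet{VanHoudt2026} and \citet{BMP2026}. The former also uses regeneration to prove recurrence, and our identity \eqref{eq:launch} is the cycle version of the single-launch balance of the latter. Reading matrix factors as expected sojourn times goes back to \citet{Neuts1981}. The quadratic equation for first passage is classical \citep{Rogers1994,Asmussen1995}, and the factorization of the associated matrix polynomial appears, up to a diagonal scaling, in \citet{LatoucheNguyen2015}. \citet{LatoucheNguyen2017} analyze regulated MMBM by regeneration, computing cycle occupations through fluid approximations. We use instead a martingale with a regulator term, in the spirit of \citet{AsmussenKella2000}. The resulting Green kernel is a matrix analogue of the classical one for a L\'evy process killed on leaving a half-line \citep[Ch.~VI]{Bertoin1996}. Our contribution is the short, self-contained route from these ideas to the product form.

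Section~\ref{sec:background} records the standard facts we use, and Section~\ref{sec:model} defines the model. Section~\ref{sec:analysis} analyzes one layer and states the two theorems. Section~\ref{sec:computation}, which the proof does not need, relates our formulas to the earlier ones, and Section~\ref{sec:conclusion} closes the discussion. Appendix~\ref{app:proofs} contains the two remaining proofs.

\section{Background}
\label{sec:background}

Throughout, $E$ is a finite phase space, $\e$ is a column of ones of the appropriate length, and $\e_j$ is the $j$th unit column. Functions of the phase are column vectors, measures are row vectors, and inequalities between vectors or matrices hold entrywise.

\subsection{Markov-Modulated Brownian Motion}

Let $J$ be a Markov chain on $E$ with irreducible intensity matrix $\bm T$ and stationary vector $\bm\xi$, and let $B$ be an independent standard Brownian motion. Given $\mu_i\in\R$ and $\sigma_i>0$, put
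\[
\Dm=\diag(\mu_i),\qquad \bS=\diag(\sigma_i^2/2).
\]
The free MMBM solves $\dd X=\mu_J\,\dd t+\sigma_J\,\dd B$. By the strong laws for $J$ and $B$, it tends to $-\infty$ almost surely when $\bm\xi\Dm\e<0$. The regulated MMBM solves $\dd X=\mu_J\,\dd t+\sigma_J\,\dd B+\dd L$, where $L$ is the negative part of the running minimum of the free process. Thus $L$ is continuous and increases only when $X=0$.

Let $\bm u:[0,\infty)\to\R^E$ be bounded with two bounded continuous derivatives, and set $\cD\bm u=\bS\bm u''+\Dm\bm u'+\bm T\bm u$. For the regulated process started at $(y,j)$ and any bounded stopping time $\rho$, It\^o's formula gives
\begin{equation}
\label{eq:ito}
\E\,u_{J(\rho)}(X(\rho))=u_j(y)+\E\int_0^\rho(\cD\bm u)_{J(t)}(X(t))\,\dd t+\E\int_0^\rho u'_{J(t)}(0)\,\dd L(t).
\end{equation}

\subsection{Regenerative Processes}
\label{sec:regeneration}

We use the following theorem \citep[Ch.~VI, Theorem~1.2 and Corollary~1.4]{Asmussen2003}. Let $Z$ be a right-continuous regenerative process with an almost surely finite delay. Suppose that its cycle length $\rho$ has finite mean and that the law of $\rho$ has a nonzero absolutely continuous part. Then the law of $Z(t)$ converges in total variation to $\pi=\eta/\E\rho$, where
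\begin{equation}
\label{eq:cycle}
\eta(\cdot)=\E\int_0^\rho\bm 1_{\{Z(t)\in\,\cdot\,\}}\,\dd t
\end{equation}
is computed for a cycle starting at time $0$.

If $Z$ is also Markov, with semigroup $(P_t)$, and this limit holds from every initial state, then $\pi$ is its unique stationary law. Indeed, for bounded measurable $f$ we have $\pi P_sf=\lim_tP_{t+s}f=\pi f$, and any stationary law $\pi'$ satisfies $\pi'f=\pi'P_tf\to\pi f$.

\section{The Colored MMBM}
\label{sec:model}

We recall the model of \citet{BMP2026}, with colors $1,\dots,C$. To treat both conventions at once, define the \emph{bottom color} $b$ to be $0$ in the hold-and-jump model, where it labels the empty stack, and $1$ in the regulated-base model. Colors $\ell>b$ are called \emph{depleting}. The state is $Z=(\bm X,A,J)$, where $\bm X\in[0,\infty)^C$ lists the workloads, $J\in E$ is the phase, and
\[
A=\max\big(\{b\}\cup\{c:X_c>0\}\big)
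\]
is the active color.

While $A=0$, all workloads stay at zero. While $A=c\ge1$, only $X_c$ moves, according to
\[
\dd X_c=\mu^{(c)}_J\,\dd t+\sigma^{(c)}_J\,\dd B,\qquad \sigma_i^{(c)}>0\quad(i\in E),
\]
with a regulator term $\dd L$ added when $c=b=1$. We write $\Dm^{(c)}$ and $\bS_c$ for the corresponding diagonal matrices. A depleting color is removed when its workload hits zero, and the color beneath it resumes in the current phase.

In color $c$ and phase $i$ there are two kinds of transitions. At rate $T^{(c)}_{ij}$, the phase changes to $j\ne i$. At rate $T^{(c,\ell)}_{ij}$, a color $\ell>c$ is \emph{launched}: the phase becomes $j$, and $X_\ell$ jumps from zero to an independent height with law $F^{(c,\ell)}_{ij}$ on $(0,\infty)$. The diagonal of $\bm T^{(c)}$ is fixed by
\begin{equation}
\label{eq:rows}
\bm T^{(c)}\e+\sum_{\ell>c}\bm T^{(c,\ell)}\e=\bm0,\qquad b\le c\le C.
\end{equation}
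The rates are bounded, and $Z$ is a non-explosive, right-continuous strong Markov process. Since the transition clocks are exponential and independent of $B$, almost surely no transition coincides with a depletion or with the first passage of $L$ to a given positive value.

\section{Backward Recursion and Stationary Law}
\label{sec:analysis}

Start a depleting color $\ell$ as the active color, at height $y>0$ and in phase $j$. Let $\bm\Phi_\ell(y)_{jk}$ be the probability that it is removed in finite time and that the phase is then $k$. Let $\bm G_\ell(y,x)_{jk}\,\dd x$ be the expected time before its removal during which $A=\ell$, $J=k$ and $X_\ell\in\dd x$; Lemma~\ref{lem:occupation} will show that this density exists. Neither quantity depends on the frozen workloads below $\ell$. For $b\le c<\ell$, the return matrix and the launch-density kernel have rows
\begin{align}
\Rop{c}{\ell}_{i\bullet}&=\sum_{j\in E}T^{(c,\ell)}_{ij}\int\e_j^\top\bm\Phi_\ell(y)\,F^{(c,\ell)}_{ij}(\dd y),\label{eq:R}\\
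\Lop{c}{\ell}(x)_{i\bullet}&=\sum_{j\in E}T^{(c,\ell)}_{ij}\int\e_j^\top\bm G_\ell(y,x)\,F^{(c,\ell)}_{ij}(\dd y).\label{eq:L}
\end{align}
We also set
\[
\bm M^{(c,\ell)}=\int_0^\infty\Lop{c}{\ell}(x)\,\dd x,\qquad
\Tt^{(c)}=\bm T^{(c)}+\sum_{\ell>c}\Rop{c}{\ell}.
\]

\begin{assumption}[Recursive stability]
\label{as:stability}
For $c=C,\dots,b$ in turn, $\Tt^{(c)}$ is irreducible and, if $c\ge1$, its stationary vector $\bm\xi^{(c)}$ satisfies $\bm\xi^{(c)}\Dm^{(c)}\e<0$.
\end{assumption}

\begin{assumption}[Finite means]
\label{as:means}
Every launch-height law $F^{(c,\ell)}_{ij}$ has finite mean.
\end{assumption}

These are the hypotheses of \citet{BMP2026}, who also ask that $\bm T^{(c)}+\sum_{\ell>c}\bm T^{(c,\ell)}$ be irreducible; we do not need that condition. The induction below shows that $\Tt^{(c)}$ has zero row sums once Assumption~\ref{as:stability} holds above $c$, so that $\bm\xi^{(c)}$ is well defined at each step.

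\subsection{Censoring and the color exponents}

The \emph{censored process} of color $c$ is obtained by starting with $c$ active and deleting the time intervals on which $A>c$.

\begin{lemma}
\label{lem:censoring}
Under Assumption~\ref{as:stability}, the censored phase of color $c$ is a Markov chain with intensity matrix $\Tt^{(c)}$. For $c\ge1$, the censored level is the MMBM with this phase and coefficients $\Dm^{(c)},\bS_c$. Both are run until depletion if $c>b$, and the level is regulated if $c=b=1$. A finite stretch of censored time takes finite real time, and every active depleting color is removed in finite time, almost surely.
\end{lemma}

\begin{proof}
Suppose that this holds for all colors above $c$, which is vacuous for $c=C$. Then $\bm\Phi_\ell(y)$ is stochastic for $\ell>c$, so $\Tt^{(c)}\e=\bm0$ by \eqref{eq:rows} and \eqref{eq:R}. In phase $i$, the level moves with the coefficients of that phase until the next transition. If this is a launch, it opens a deleted interval of finite length that leaves the level unchanged. By the strong Markov property, the censored process therefore restarts from the same level in phase $k\ne i$ at total rate $T^{(c)}_{ik}+\sum_{\ell>c}\Rop{c}{\ell}_{ik}=\widetilde T^{(c)}_{ik}$, while a restart in phase $i$ has no effect. This is the process described. Finite censored time contains finitely many launches, and so takes finite real time. If $c>b$, the negative drift brings the censored level to zero in finite time.
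\end{proof}

Until the end of Section~\ref{sec:occupation}, fix $c\ge1$ and drop it from the notation. Let $(X,J)$ be the regulated MMBM with parameters $\Tt,\Dm,\bS$, let $\cD$ be its operator in \eqref{eq:ito}, and let $\tau$ be its hitting time of zero. For a depleting color, Lemma~\ref{lem:censoring} identifies $\bm\Phi(y)$ with the law of $J(\tau)$ and $\bm G(y,\cdot)$ with the expected occupation density before $\tau$, given $X(0)=y$. For the regulated base we take these as definitions. We write $\partial$ for differentiation in the level.

\begin{proposition}
\label{prop:exponents}
Under Assumption~\ref{as:stability}, $\bm\Phi(y)=e^{\bU y}$ has strictly positive entries for $y>0$, and $\bU$ is an irreducible intensity matrix with
\begin{equation}
\label{eq:U}
\bS\bU^2+\Dm\bU+\Tt=\bm0.
\end{equation}
The matrix $\bK=(\bS\bU+\Dm)\bS^{-1}$ gives the factorization
\begin{equation}
\label{eq:factor}
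\cD=(\partial+\bK)\,\bS\,(\partial-\bU).
\end{equation}
It is the unique solution of $\bK^2\bS-\bK\Dm+\Tt=\bm0$ with all eigenvalues in the open left half-plane. The solutions of $\bm g(\bK\bS-\Dm)=\bm0$ are the multiples of $\bm\xi\bK$.
\end{proposition}

\begin{proof}
A path from $y+z$ to $0$ passes through $z$, so $\bm\Phi(y+z)=\bm\Phi(y)\bm\Phi(z)$. These matrices are stochastic, and $\bm\Phi(0+)=\I$ because the volatilities are positive. Hence $\bm\Phi(y)=e^{\bU y}$ for an intensity matrix $\bU$. With positive probability the phase equals a prescribed $k$ throughout $[1,2]$, and given any phase path, $\tau\in[1,2]$ with positive probability. Thus $\bm\Phi(y)>\bm0$ and $\bU$ is irreducible.

For a column $\bm v$, put $\bm u(y)=e^{\bU y}\bm v$. Starting from $(1,j)$, the Markov property gives $\E\,u_{J(t\wedge\tau)}(X(t\wedge\tau))=\E\,v_{J(\tau)}=u_j(1)$. Apply \eqref{eq:ito} at $t\wedge\tau$, divide by $t$, and let $t\downarrow0$ to get $\cD\bm u(1)=\bm0$. As $e^{\bU}\bm v$ is arbitrary, \eqref{eq:U} follows. By the definition of $\bK$ and \eqref{eq:U},
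\begin{equation}
\label{eq:coefficients}
\bK\bS-\bS\bU=\Dm,\qquad \bK\bS\bU=-\Tt.
\end{equation}
Multiplying out now gives \eqref{eq:factor} and the quadratic equation for $\bK$.

By \eqref{eq:coefficients}, the row $\bm\xi\bK\bS$ is a left null vector of $\bU$, and its entries sum to $\bm\xi\Dm\e<0$. It is thus a negative multiple of the strictly positive stationary vector of $\bU$, so $\bm\xi\bK\le-\varepsilon\bm\xi$ for some $\varepsilon>0$. The off-diagonal entries of $\bK$ are nonnegative, so $e^{\bK x}\ge\bm0$ and $(\bm\xi e^{\bK x})'\le-\varepsilon\bm\xi e^{\bK x}$ for $x\ge0$. Since $\bm\xi>\bm0$, the matrix $e^{\bK x}$ decays exponentially, which locates the eigenvalues of $\bK$.

If $\bK_*$ is another solution with eigenvalues in the open left half-plane, then $\bY=(\bK_*-\bK)\bS$ satisfies $\bK_*\bY+\bY\bU=\bm0$ by \eqref{eq:coefficients}. Hence $\bY=e^{\bK_*x}\bY e^{\bU x}\to\bm0$ as $x\to\infty$, and $\bK_*=\bK$. The last claim follows from $\bK\bS-\Dm=-\bK^{-1}\Tt$.
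\end{proof}

\subsection{Occupation densities}
\label{sec:occupation}

Inverting the two factors in \eqref{eq:factor} yields the following lemma, proved in Appendix~\ref{app:proofs}.

\begin{lemma}
\label{lem:occupation}
Let Assumption~\ref{as:stability} hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The Green kernel is
\begin{equation}
\label{eq:G}
\bm G(y,x)=\int_0^{x\wedge y}e^{\bU(y-s)}\bS^{-1}e^{\bK(x-s)}\,\dd s.
\end{equation}
\item If $X(0)=0$ and $\rho$ is a finite stopping time with $X(\rho)=0$ and $\E L(\rho)<\infty$, then the expected occupation measure of $(X,J)$ before $\rho$ is $\bm ge^{\bK x}\,\dd x$ for some row vector $\bm g$.
\end{enumerate}
\end{lemma}

Integrating \eqref{eq:G} over $x$ gives
\begin{equation}
\label{eq:m}
\int_0^\infty\bm G(y,x)\,\dd x=\Big(\int_0^ye^{\bU s}\,\dd s\Big)\bS^{-1}(-\bK)^{-1}.
\end{equation}
Since $e^{\bU s}$ is stochastic, the entries of \eqref{eq:m} are at most a constant times $y$. Under Assumption~\ref{as:means}, every $\bm M^{(c,\ell)}$ is therefore finite.

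\subsection{The product form}

For $1\le c_1<\dots<c_n\le C$, let $\Theta_{c_1,\dots,c_n}$ be the face on which exactly the workloads $x_{c_1},\dots,x_{c_n}$ are positive. Densities on it are taken with respect to Lebesgue measure in these coordinates. Let $\bm m=[\bm M^{(b,b+1)},\dots,\bm M^{(b,C)}]$, and let $\mathfrak M$ be the block matrix, indexed by the depleting colors, whose $(c,\ell)$ block is $\bm M^{(c,\ell)}$ for $c<\ell$ and zero otherwise. As $\mathfrak M$ is nilpotent,
\begin{equation}
\label{eq:h}
\bm h:=\e+\bm m(\I-\mathfrak M)^{-1}\e
=\e+\sum_{n\ge1}\ \sum_{b<c_1<\dots<c_n\le C}\bm M^{(b,c_1)}\bm M^{(c_1,c_2)}\cdots\bm M^{(c_{n-1},c_n)}\e,
\end{equation}
with $\bm h=\e$ if there is no depleting color. Products below are ordered by increasing $r$.

\begin{theorem}[Hold-and-jump model]
\label{thm:H}
Under Assumptions~\ref{as:stability} and~\ref{as:means}, the hold-and-jump model has a unique stationary law, and the law of $Z(t)$ converges to it in total variation from every initial state. It consists of a mass vector $\bm p_0$ at the empty stack and the densities
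\[
\bm\pi^{\mathrm H}(\bm x)=\bm p_0\,\Lop{0}{c_1}(x_{c_1})\prod_{r=1}^{n-1}\Lop{c_r}{c_{r+1}}(x_{c_{r+1}}),\qquad\bm x\in\Theta_{c_1,\dots,c_n}.
\]
The vector $\bm p_0$ is determined by $\bm p_0\Tt^{(0)}=\bm0$ and $\bm p_0\bm h=1$.
\end{theorem}

\begin{theorem}[Regulated-base model]
\label{thm:R}
Under Assumptions~\ref{as:stability} and~\ref{as:means}, the regulated-base model has a unique stationary law, and the law of $Z(t)$ converges to it in total variation from every initial state. It is carried by the faces with $c_1=1$, where its density is
\[
\bm\pi^{\mathrm R}(\bm x)=\bm g_{\mathrm{reg}}\,e^{\bK_1x_1}\prod_{r=1}^{n-1}\Lop{c_r}{c_{r+1}}(x_{c_{r+1}}),\qquad\bm x\in\Theta_{1,c_2,\dots,c_n}.
\]
Here $\bK_1$ is the unique solution of $\bK_1^2\bS_1-\bK_1\Dm^{(1)}+\Tt^{(1)}=\bm0$ with all eigenvalues in the open left half-plane, and $\bm g_{\mathrm{reg}}$ is determined by
\[
\bm g_{\mathrm{reg}}\big(\bK_1\bS_1-\Dm^{(1)}\big)=\bm0,\qquad
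\Big(\int_0^\infty\bm g_{\mathrm{reg}}\,e^{\bK_1x}\,\dd x\Big)\bm h=1.
\]
\end{theorem}

The proof, given in Appendix~\ref{app:proofs}, evaluates \eqref{eq:cycle} for a cycle that starts and ends with no workload. The censored bottom process supplies the first factor, and each launch contributes one more.

\section{Computational Considerations and an Example}
\label{sec:computation}

Only one nonlinear equation, \eqref{eq:U}, has to be solved for each color, since $\bK$ is explicit in $\bU$. To identify the right root, let $\bV$ be any solution of \eqref{eq:U} and put $\bY=\bS(\bV-\bU)$. By \eqref{eq:coefficients}, $\bK\bY+\bY\bV=\bm0$. If the eigenvalues of $\bV$ lie in the closed left half-plane, then $\bY=e^{\bK x}\bY e^{\bV x}\to\bm0$. So $\bU$ is the only such solution.

The same identity recovers the Green kernel of \citet[Lemma~4.5]{BMP2026}, which uses a solution $\bV$ with eigenvalues in the open right half-plane. The null space of $\bY$ is invariant under $\bV$, and $\bV=\bU$ on it. It is therefore trivial, because the two spectra are disjoint. The matrix $\bm W=\bY^{-1}$ satisfies $\bS^{-1}=(\bV-\bU)\bm W$ and $\bm W\bK=-\bV\bm W$. Hence the integrand in \eqref{eq:G} is the $s$-derivative of $e^{\bU(y-s)}e^{-\bV(x-s)}\bm W$, and
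\[
\bm G(y,x)=
\begin{cases}
\big(e^{\bV y}-e^{\bU y}\big)e^{-\bV x}\bm W,&y\le x,\\[2pt]
\big(e^{\bU(y-x)}-e^{\bU y}e^{-\bV x}\big)\bm W,&y\ge x.
\end{cases}
\]

\begin{example}[Exponential launch height]
Let Assumption~\ref{as:stability} hold, and let every launch from $c$ to $\ell$ have an exponential height of rate $\alpha$. Then \eqref{eq:R}, \eqref{eq:L} and \eqref{eq:G} give
\[
\Rop{c}{\ell}=\alpha\bm T^{(c,\ell)}(\alpha\I-\bU_\ell)^{-1},\qquad
\Lop{c}{\ell}(x)=\Rop{c}{\ell}\bS_\ell^{-1}\int_0^xe^{-\alpha s}e^{\bK_\ell(x-s)}\,\dd s.
\]
With a single phase, $U_\ell=0$ and $K_\ell S_\ell=\mu^{(\ell)}$. Thus $M^{(c,\ell)}=T^{(c,\ell)}/(\alpha|\mu^{(\ell)}|)$, which is the launch rate times the mean active time of a layer.
\end{example}

\section{Concluding Remarks}
\label{sec:conclusion}

The proof separates the roles of the hypotheses. The product structure comes from the stack discipline: a layer evolves without reference to the workloads beneath it, and it is removed before they move again. The Brownian dynamics determine the individual factors through \eqref{eq:factor}. The moment condition is used once, to pass from \eqref{eq:m} to a finite mean cycle length.

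\appendix
\section{Proofs of the Occupation and Product Formulas}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:occupation}]
Let $\bm f:[0,\infty)\to[0,\infty)^E$ be continuous with compact support, and define
\[
\bm w(s)=\int_s^\infty e^{\bK(x-s)}\bm f(x)\,\dd x,\qquad
\bm u(y)=\int_0^ye^{\bU(y-s)}\bS^{-1}\bm w(s)\,\dd s.
\]
Then $(\partial+\bK)\bm w=-\bm f$ and $\bS(\partial-\bU)\bm u=\bm w$. So $\cD\bm u=-\bm f$ by \eqref{eq:factor}, with $\bm u(0)=\bm0$ and $\bm u'(0)=\bS^{-1}\bm w(0)$. Since $\bm w$ is continuously differentiable with compact support and $e^{\bU s}$ is stochastic, $\bm u$, $\bm u'$ and $\bm u''$ are bounded and continuous.

Start at $(y,j)$, and let $\rho$ be any finite stopping time with $X(\rho)=0$ and $\E L(\rho)<\infty$. Let $\bm\lambda$ be the row with entries $\lambda_k=\E\int_0^\rho\bm1_{\{J(t)=k\}}\,\dd L(t)$. Apply \eqref{eq:ito} at $\rho\wedge t$ and let $t\to\infty$. Monotone convergence for the time integral and dominated convergence for the other terms give
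\[
\E\int_0^\rho f_{J(t)}(X(t))\,\dd t=u_j(y)+\bm\lambda\bS^{-1}\int_0^\infty e^{\bK x}\bm f(x)\,\dd x.
\]
For $\rho=\tau$ we have $\bm\lambda=\bm0$, and exchanging the two integrals that define $\bm u$ gives (a). For $y=0$ we have $u_j(y)=0$, which gives (b) with $\bm g=\bm\lambda\bS^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:H} and~\ref{thm:R}]
\emph{The cycle.} In the regulated-base model, $L$ is the regulator. In the hold-and-jump model, let $L$ count the points of an independent unit-rate Poisson process whose clock runs only while the stack is empty. In both cases put $\theta_n=\inf\{t:L(t)\ge n\}$ for $n\ge1$. These times are finite from every initial state by Lemma~\ref{lem:censoring}, since the initial depleting layers are removed in finite time and $L\to\infty$ in the censored bottom process. At each of them $\bm X=\bm0$.

By the strong Markov property, the phases $J(\theta_n)$ form a Markov chain. Its transition matrix is $\int_0^\infty e^{-t}\exp(\Tt^{(0)}t)\,\dd t$ if $b=0$. It is $\bm\Phi_1(1)$ if $b=1$, because from level zero the regulator gains one unit exactly when the free MMBM has fallen by one. Both matrices are strictly positive. So for a fixed phase $i_0$, the times $\theta_n$ with $J(\theta_n)=i_0$ are regeneration epochs of $Z$, with finite delay.

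From now on start at $(\bm0,b,i_0)$, let $\rho=\theta_N$ be the first such epoch, and define $\eta$ by \eqref{eq:cycle}. As $N$ is a return time of a finite irreducible chain, $\E L(\rho)=\E N<\infty$. If no transition occurs before $\theta_1$, then $\rho=\theta_1$. Hence
\[
\Prob(\rho\in\dd t)\ge\exp\big(T^{(b)}_{i_0i_0}t\big)\,q(t)\,\dd t,
\]
where $q>0$ is the unit exponential density if $b=0$, and the possibly defective first-passage density of a Brownian motion with drift if $b=1$. The law of $\rho$ thus has a nonzero absolutely continuous part.

\smallskip
\emph{The bottom factor.} For a set $\Gamma$ of depleting colors, let $\bm\eta_\Gamma$ be the restriction of $\eta$ to the states whose occupied depleting colors are exactly $\Gamma$. We view it as a row of measures indexed by the phase. Then $\bm\eta_\emptyset$ is the expected occupation measure of the censored bottom process up to the stopping time at which its counter $L$ reaches $N$. Let $\bm p$ be the row of its total masses. If $b=0$, Wald's identity gives $\bm p\e=\E N$. If $b=1$, Lemma~\ref{lem:occupation}(b) gives
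\[
\bm\eta_\emptyset(\dd x_1)=\bm ge^{\bK_1x_1}\,\dd x_1,\qquad \bm p=\bm g(-\bK_1)^{-1}.
\]
In both cases $\bm p$ is finite, so the stopping time has finite mean. The censored phase starts and ends at $i_0$, and Dynkin's formula for this chain gives
\begin{equation}
\label{eq:balance}
\bm p\,\Tt^{(b)}=\bm0.
\end{equation}
For $b=1$ this says that $\bm g$ is a multiple of $\bm\xi^{(1)}\bK_1$. By Proposition~\ref{prop:exponents}, that is the boundary condition of Theorem~\ref{thm:R}.

\smallskip
\emph{The other factors.} Let $c=\max(\Gamma\cup\{b\})$ and $\ell>c$, and write $\bm z$ for the workloads below $\ell$. The occupied set is $\Gamma\cup\{\ell\}$ exactly when the active layer has color $\ell$ and was launched from a state with occupied set $\Gamma$. No depleting color is present at either end of the cycle, so every such layer that meets the cycle is launched and removed within it.

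By the compensation formula for jump intensities, the expected number of launches in the cycle from $(\dd\bm z,i)$ to color $\ell$, phase $j$ and height in $\dd y$ is $\eta_{\Gamma,i}(\dd\bm z)\,T^{(c,\ell)}_{ij}F^{(c,\ell)}_{ij}(\dd y)$. By the strong Markov property at the launch, each contributes the expected occupation $\e_j^\top\bm G_\ell(y,x)\,\dd x$, during which $\bm z$ is frozen. Summing these nonnegative contributions and using \eqref{eq:L}, we get
\begin{equation}
\label{eq:launch}
\bm\eta_{\Gamma\cup\{\ell\}}(\dd\bm z,\dd x)=\bm\eta_\Gamma(\dd\bm z)\,\Lop{c}{\ell}(x)\,\dd x.
\end{equation}

Iterating \eqref{eq:launch} from $\Gamma=\emptyset$ shows that $\eta$ has the stated product form, with $\bm p$ in place of $\bm p_0$ or $\bm g$ in place of $\bm g_{\mathrm{reg}}$. In particular, $\eta$ gives no mass to $\{x_1=0\}$ when $b=1$. By \eqref{eq:h}, its total mass is $\E\rho=\bm p\bm h$, which is finite by \eqref{eq:m} and Assumption~\ref{as:means}. Section~\ref{sec:regeneration} now shows that $\eta/(\bm p\bm h)$ is the unique stationary law and the total variation limit from every initial state. Dividing by $\bm p\bm h$ gives the stated normalizations. These determine $\bm p_0$ and $\bm g_{\mathrm{reg}}$, because \eqref{eq:balance} fixes $\bm p$ up to a scalar.
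\end{proof}

\begin{thebibliography}{99}

\bibitem[Asmussen(1995)]{Asmussen1995}
Asmussen, S. (1995). Stationary distributions for fluid flow models with or without Brownian noise. \emph{Stochastic Models}, 11(1).

\bibitem[Asmussen(2003)]{Asmussen2003}
Asmussen, S. (2003). \emph{Applied Probability and Queues}, 2nd edition. Springer, New York.

\bibitem[Asmussen and Kella(2000)]{AsmussenKella2000}
Asmussen, S. and Kella, O. (2000). A multi-dimensional martingale for Markov additive processes and its applications. \emph{Advances in Applied Probability}, 32(2).

\bibitem[Battagliola et~al.(2026)]{BMP2026}
Battagliola, M.~L., Medina-Vald\'es, E., and Peralta, O. (2026). Colored Markov-modulated Brownian motion for preemptive workload stacks. arXiv:2607.24533.

\bibitem[Bertoin(1996)]{Bertoin1996}
Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.

\bibitem[Breuer(2012)]{Breuer2012}
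Breuer, L. (2012). Occupation times for Markov-modulated Brownian motion. \emph{Journal of Applied Probability}, 49(2).

\bibitem[Ivanovs(2014)]{Ivanovs2014}
Ivanovs, J. (2014). Potential measures of one-sided Markov additive processes with reflecting and terminating barriers. \emph{Journal of Applied Probability}, 51(4). arXiv:1309.4987.

\bibitem[Latouche and Nguyen(2015)]{LatoucheNguyen2015}
Latouche, G. and Nguyen, G.~T. (2015). The morphing of fluid queues into Markov-modulated Brownian motion. \emph{Stochastic Systems}, 5(1). arXiv:1311.3359.

\bibitem[Latouche and Nguyen(2017)]{LatoucheNguyen2017}
Latouche, G. and Nguyen, G.~T. (2017). Slowing time: Markov-modulated Brownian motion with a sticky boundary. \emph{Stochastic Models}, 33(2). arXiv:1508.00922.

\bibitem[Neuts(1981)]{Neuts1981}
Neuts, M.~F. (1981). \emph{Matrix-Geometric Solutions in Stochastic Models: An Algorithmic Approach}. Johns Hopkins University Press.

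\bibitem[Rogers(1994)]{Rogers1994}
Rogers, L.~C.~G. (1994). Fluid models in queueing theory and Wiener--Hopf factorization of Markov chains. \emph{The Annals of Applied Probability}, 4(2).

\bibitem[Van~Houdt(2026)]{VanHoudt2026}
Van~Houdt, B. (2026). Colored Markov modulated fluid queues. arXiv:2601.20537.

\end{thebibliography}

\end{document}
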